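\documentclass[a4paper,british,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,float,fullpage}
\usepackage[authoryear,round]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{prop}{Proposition}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\mathrm{d}}

\title{Unbiased Anytime Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a Markov chain is run for a fixed length of real time, the number of states produced depends on the states themselves, and their average is biased even if the chain starts in equilibrium. For independent samples, a classical exchangeability argument removes this bias. This work asks whether it can be removed for Markov chains, and at what cost. We construct a weighted average that is exactly unbiased for every stationary chain and every budget, however compute time depends on the states, and that overruns the budget by a single transition. With one chain, its asymptotic variance is four times that of the ordinary average. The constant four is minimax optimal among all unbiased estimators based on the output of the run, linear or not, even if unbiasedness is demanded only for reversible, uniformly ergodic chains. With two or more independent chains, the factor drops to one. We also show that some overrun, and some negative weights, are unavoidable. Given a coupling, the construction extends to chains started out of equilibrium.
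\end{abstract}

\section{Introduction}

Running Markov chain Monte Carlo (MCMC) for a fixed length of real time, rather than a fixed number of steps, allows many processors to finish together. It also changes the statistical problem. The time taken by a transition often depends on the states involved, as when it calls an adaptive differential equation solver or a rejection sampler. The number of states available at the deadline is then correlated with their values.

\citet{Murray2021} study the consequences for the \emph{final state} of the chain. They show that it is length-biased by compute time, and that interleaving one extra chain removes this bias from its limiting distribution; \citet{Marie2020} apply the idea to parallel tempering. The \emph{average} over states is set aside in the former work, since its bias decays with the budget. That bias, however, is the same on every processor, so adding processors does not reduce it. Nor does it decay uniformly over chains (Section~\ref{sec:example}). We therefore ask whether an MCMC average can be made exactly unbiased under a real-time budget, with no knowledge of the compute times, and how much variance this must cost.

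The first contribution of this work is a positive answer. It suffices to complete one transition, run for the prescribed time, and reweight the output using the recorded compute times. The sampler is not modified. For a chain started in equilibrium the result is unbiased at every budget, with no reversibility, regeneration or mixing condition. For other starts, the first transition is replaced by the time taken for two coupled chains to meet.

The second contribution is the exact asymptotic cost. It is a factor of four in variance for a single chain, and nothing for two or more. An extra chain thus has a role for averages too: it is not needed to remove the bias, but it removes the penalty for doing so.

The closest earlier results are those of \citet{Heidelberger1988} and \citet{Glynn1990,Glynn1991} for independent and identically distributed (iid) replications. There, the mean of the replications completed by the deadline is unbiased, provided that the first is always allowed to finish. As \citet{Murray2021} point out, the argument rests on exchangeability, which the states of a Markov chain lack. \citet{Glynn1992} treat steady-state simulations limited by computer time, with estimators that are justified asymptotically.

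Unbiased estimators for Markov chains can be built from couplings \citep{Glynn2014,Jacob2020,Kahale2022}; see \citet{Atchade2024} for a survey and \citet{Papp2026} for tuning. Their run lengths are specified in steps. \citet[Section~3.3]{Jacob2020} impose a time budget by treating whole runs as iid replications. Each processor must then finish its first run, and the runs must be long for the efficiency to approach that of MCMC. In the present work the run length is set by the clock, and the overrun is a single random variable that does not depend on the budget or on any tuning parameter.

Several of our ingredients are familiar. Differences with mean zero are standard control variates for Markov chains \citep{Andradottir1993}, and \citet{Craiu2022} obtain them from the equal marginals of two coupled chains. Our single-chain weights are those of local linear regression at a boundary \citep{Fan1996}. Borrowing a tuning value from independent replicates to preserve unbiasedness is cross-fitting, which \citet{Papp2026} use to choose a burn-in. The new elements are the treatment of the path-dependent run length and the lower bounds.

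Section~\ref{sec:framework} defines the estimators and states the main results, which are proved in Appendix~\ref{sec:proofs}. Section~\ref{sec:methods} gives the algorithm and extends it to other initialisations. Section~\ref{sec:example} works through an example, Section~\ref{sec:discussion} discusses the scope of the results, and Section~\ref{sec:conclusion} concludes.

\section{Framework\label{sec:framework}}

We use the model of \citet{Murray2021}. From state $X_n$, a processor takes a \emph{hold time} $H_n$ to compute $X_{n+1}$, and the pair $(X_{n+1},H_n)$ is drawn from a time-homogeneous kernel $\kappa(\dd x',\dd h\mid X_n)$. The chain $(X_n)$ has invariant distribution $\pi$. Hold times are finite and at least some $\epsilon>0$, which need not be known. Write
\[
A_n=\sum_{i=0}^{n-1}H_i,\qquad N(t)=\max\{n:A_n\le t\}
\]
for the arrival times and their count. We wish to estimate $\mu=\pi(f)$ for a $\pi$-integrable function $f$, and put $Y_n=f(X_n)$. Throughout this section $X_0\sim\pi$.

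The clock is started when the first transition ends, and runs for time $t$. The \emph{record} of the run is
\[
(Y_0,H_0,Y_1,\ldots,H_{\nu-1},Y_\nu),\qquad \nu=N(t+H_0).
\]
An \emph{estimator} is a measurable function, which may depend on $t$, of the records of $P\ge1$ independent runs. It is \emph{universally unbiased} if it is integrable with mean $\pi(f)$ for every state space and every $\kappa$, $\pi$ and $f$ as above. Randomised estimators need no separate treatment, as averaging out the randomisation preserves the mean and cannot increase the variance.

\subsection{Removing the bias}

Consider two families of weights on the indices $i=0,\ldots,n$:
\begin{equation}
\text{flat:}\quad w_{n,i}=\frac1{n+1},\qquad\qquad
\text{tilted:}\quad w_{n,i}=\frac{4n+2-6i}{(n+1)(n+2)}.\label{eq:weights}
\end{equation}
Both sum to one. The mean index $\sum_i i\,w_{n,i}$ is $n/2$ for the flat weights and zero for the tilted weights. For either family, define
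\[
S_i=\sum_{j=0}^{i-1}Y_j,\qquad
\Lambda_n=\sum_{i=0}^n w_{n,i}Y_i,\qquad
G_n=\sum_{i=0}^n w_{n,i}S_i,
\]
and extend $\Lambda_n$ and $G_n$ to real $n\ge0$ by linear interpolation. A tilde denotes the same quantity computed from the shifted path $(\tilde Y_n,\tilde H_n)=(Y_{n+1},H_{n+1})$. As $\tilde S_i-S_i=Y_i-Y_0$, we have
\begin{equation}
\Lambda_n=Y_0+\tilde G_n-G_n.\label{eq:identity}
\end{equation}

For fixed $n$, the last two terms cancel in expectation. They need not do so when $n$ is chosen from the hold times. The remedy is to let each of the two paths choose its own $n$ by the same rule, and to make that rule so smooth that the two choices nearly agree. Fix $0<b\le t/2$ and define the \emph{tapered count}
\[
M=\sum_{n\ge1}\varphi(A_n),\qquad
\varphi(s)=\max\left\{0,\min\left\{1,\frac sb,\frac{t-s}b\right\}\right\}.
\]
Now set
\begin{equation}
\Phi=Y_0+\tilde G_{\tilde M}-G_M.\label{eq:phi}
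\end{equation}
For a single chain, our estimator is
\begin{equation}
\hat\mu_1=\Phi\qquad\text{with tilted weights.}\label{eq:one}
\end{equation}
For $P\ge2$ chains, indexed by a superscript $p$ modulo $P$, let $c^p$ be the ordinary average of $Y^p_0,\ldots,Y^p_{N^p(t)}$. Our estimator is then
\begin{equation}
\hat\mu_P=\frac1P\sum_{p=1}^P\left(\Phi^p-\tfrac12c^{p+1}(\tilde M^p-M^p)\right)
\qquad\text{with flat weights.}\label{eq:many}
\end{equation}

\begin{prop}\label{prop:unbiased}
For all $t>0$, $0<b\le t/2$ and $P\ge1$, $\hat\mu_P$ is a universally unbiased estimator. It is a linear combination of the recorded values $Y_n^p$, with coefficients that depend only on the recorded hold times and sum to one.
\end{prop}

\subsection{The cost in variance}

Suppose now that the stationary chain is ergodic, that $m=\E[H_0]$ is finite, and that the functional central limit theorem holds:
\begin{equation}
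\left(t^{-1/2}\bigl(S_{\lfloor tu\rfloor}-\lfloor tu\rfloor\mu\bigr)\right)_{u\ge0}\Rightarrow\sigma W
\qquad\text{as }t\to\infty,\label{eq:fclt}
\end{equation}
with $W$ a standard Brownian motion. The ordinary average, pooled over $P$ chains, then has asymptotic variance $\sigma^2m/(Pt)$. From here on, the taper satisfies $b\to\infty$ and $b/t\to0$ as $t\to\infty$.

\begin{prop}\label{prop:variance}
Let $\gamma_1=4$, and $\gamma_P=1$ for $P\ge2$. Under the above assumptions, for each $P$,
\begin{equation}
\sqrt{Pt}\,(\hat\mu_P-\mu)\Rightarrow\mathcal N(0,\gamma_P\sigma^2m)\qquad\text{as }t\to\infty.\label{eq:clt}
\end{equation}
If also $\sup_x\E[H_0^8\mid X_0=x]<\infty$ and $\E[\max_{i\le n}|S_i-i\mu|^8]=O(n^4)$, then $Pt\Var(\hat\mu_P)\to\gamma_P\sigma^2m$ uniformly in $P$.
\end{prop}

The conditions on $S_n$ hold, for instance, if $f$ is bounded and the chain is uniformly ergodic, as $S_n-n\mu$ is then a martingale with bounded stationary increments plus a bounded term.

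The factor of four cannot be improved. Fix $R\ge10$. Let $Q_{\mu,q}$ denote iid sampling with $Y_n\sim\mathcal N(\mu,1)$ and, independently, iid hold times equal to $R$ with probability $q$ and to $1$ otherwise. Here $\sigma^2=1$ and the mean hold time is $m_q=1+(R-1)q$. The worst variance inflation of a single-chain estimator $\Psi_t$, over a fixed compact family of these models, is
\[
\rho_R(\Psi_t)=\sup_{|\mu|\le R^2,\ 0\le q\le1}\frac{t\Var_{\mu,q}(\Psi_t)}{m_q}.
\]

\begin{prop}\label{prop:lower}
For each $t$, let $\Psi_t$ be any single-chain estimator that is unbiased whenever $(X_n)$ is reversible and uniformly ergodic. Then, for every $R\ge10$,
\[
\liminf_{t\to\infty}\rho_R(\Psi_t)\ge4-\frac{60}R,
\qquad\text{while}\qquad
\limsup_{t\to\infty}\rho_R(\hat\mu_1)\le4.
\]
\end{prop}

The result may be interpreted as follows. A weighted average moves weight forward from the initial state, by a distance equal to its mean index. To preserve $\pi$, this flow must be the same in the fast and slow parts of the state space, or weight will accumulate where they meet. The ordinary average has mean index about $t/(2m)$, which varies with the speed. If $m$ can be arbitrarily large, the only affordable common value is negligible relative to $t$. Among weights with mean index zero, the tilted weights have the smallest sum of squares, about $4/n$. The proof extends this reasoning to nonlinear estimators.

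\subsection{What cannot be relaxed}

Our estimators run past time $t$ and may have negative coefficients. Without either feature, a universally unbiased average gains essentially nothing from a larger budget.

\begin{prop}\label{prop:necessary}
Let $t>0$ and $P\ge1$, and let $\Psi$ be universally unbiased.
\begin{enumerate}
\item[(a)] Suppose that each chain is instead stopped on completing the transition in progress at time $t$, so that $\nu=N(t)+1$. Then $\Var_{\mu,0}(\Psi)\ge1/(2P)$.
\item[(b)] Suppose that $\nu=N(t+H_0)$, and that $\Psi$ is a convex combination of the recorded $Y_n^p$ with coefficients depending only on the recorded hold times. Then $\Var_{\mu,0}(\Psi)\ge1/(8P^2)$.
\end{enumerate}
\end{prop}

Part (a) covers a hard stop at time $t$. It also covers a stop at time $\max\{t,H_0\}$, which is enough in the iid case \citep{Glynn1990}.

\section{Methods\label{sec:methods}}

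\subsection{Stationary starts}

The procedure is given in Algorithm~\ref{alg:main}. Its post-processing is linear in the number of states, and each processor communicates three numbers. The sampler never refers to $t$, so the budget need not be known in advance: once started, the clock may be stopped after any duration chosen independently of the runs. If hold times are known to be at most $h_{\max}$, a hard deadline $s>h_{\max}$ for the simulation is met by taking $t=s-h_{\max}$.

\begin{algorithm}[H]
\begin{enumerate}
\item On each processor, draw $X_0\sim\pi$ and complete one transition.
\item Continue for real time $t$, recording $Y_n$ and $H_n$. Abandon the transition then in progress.
\item Compute $M=\sum_{n\ge1}\varphi(A_n)$ and $\tilde M=\sum_{n\ge1}\varphi(A_n-H_0)$.
\item If $P=1$, return (\ref{eq:one}). Otherwise gather $\Phi^p$, $c^p$ and $\tilde M^p-M^p$, and return (\ref{eq:many}).
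\end{enumerate}
\caption{An unbiased average under a real-time budget.\label{alg:main}}
\end{algorithm}

\subsection{Coupled starts}

The shifted path serves two purposes in (\ref{eq:phi}): it has the same distribution as the original, and it runs one step ahead. Out of equilibrium, the lagged couplings of \citet{Glynn2014} and \citet{Jacob2020} supply such a path.

Let $(X_n,H_n)$ and $(\tilde X_n,\tilde H_n)$ each evolve under $\kappa$ from an initial distribution $\pi_0$, coupled so that $(\tilde X_n,\tilde H_n)=(X_{n+1},H_{n+1})$ for all $n\ge T$, where the meeting time $T=\min\{n:\tilde X_n=X_{n+1}\}$ is almost surely finite. Note that hold times are part of the coupling. Before meeting, each chain must be charged the time of its own transitions, excluding any overhead of the coupling. Assume that
\begin{equation}
\E|Y_n|<\infty\text{ for all }n,\qquad \E[Y_n]\to\mu,\qquad \E\sum_{n\ge0}|Y_{n+1}-\tilde Y_n|<\infty.\label{eq:coupling}
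\end{equation}
Let tildes now refer to the second chain, and replace the leading term $Y_0$ in (\ref{eq:phi}) by the Glynn--Rhee estimator
\[
U=Y_0+\sum_{n=0}^{T-1}(Y_{n+1}-\tilde Y_n).
\]

\begin{prop}\label{prop:coupled}
With one independent coupled pair on each processor, the resulting $\hat\mu_P$ has mean $\mu$ for all $t>0$ and $P\ge1$. It can be computed by running each pair until it meets, and then for a further time $t$. If the distribution of $X_n$ converges to $\pi$ in total variation, and the stationary chain is ergodic with $m<\infty$ and satisfies (\ref{eq:fclt}), then (\ref{eq:clt}) holds.
\end{prop}

\subsection{Weighted starts}

Importance sampling and standard sequential Monte Carlo produce particles $x^{1:K}$ with weights $v^{1:K}\ge0$ such that $\E\sum_kv^kg(x^k)=Z\pi(g)$ for all $g\ge0$, where $Z$ is the normalising constant \citep{DelMoral2004}. The particles may be dependent, but the single-chain estimator can be applied to each.

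\begin{cor}\label{cor:weighted}
Given the weighted particles, run a chain under $\kappa$ from each $x^k$, and compute $\hat\mu_1^k$ from (\ref{eq:one}). Then $\E\sum_kv^k\hat\mu_1^k=Z\mu$ for every $t>0$.
\end{cor}

A final move step can therefore be given a real-time budget without losing the unbiasedness of the unnormalised estimate.

\section{Example\label{sec:example}}

Consider a chain that moves deterministically around a cycle of $2k$ states, with $\pi$ uniform. The first $k$ states have $f=0$ and hold time $1$, and the others have $f=1$ and hold time $3$. Thus $\mu=1/2$.

First take $k=1$, $t=6$ and $b=1$. The tilted weights are $(10,4,-2)/12$ for $n=2$ and $(14,8,2,-4)/20$ for $n=3$. There are two equally likely paths, each the shift of the other:
\begin{center}
\begin{tabular}{cccccc}
\hline
$Y_0$ & Arrivals by time $t$ & $M$ & $G_M$ & Ordinary average & $\hat\mu_1$\\
\hline
0 & 1, 4, 5 & 3 & $-1/10$ & $1/2$ & $4/15$\\
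1 & 3, 4 & 2 & $1/6$ & $2/3$ & $11/15$\\
\hline
Mean & & & & $7/12$ & $1/2$\\
\hline
\end{tabular}
\end{center}

Next let $t=k\to\infty$. A chain started $xk$ steps before the end of the fast block makes about $xk$ fast and $(1-x)k/3$ slow steps. One started $yk$ steps before the end of the slow block makes about $yk$ slow and $(1-3y)k$ fast steps if $y<1/3$, and only slow steps otherwise. The mean of the ordinary average therefore tends to
\[
\frac12\left(\int_0^1\frac{1-x}{1+2x}\,\dd x+\int_0^{1/3}\frac y{1-2y}\,\dd y+\frac23\right)=\frac{\log3}2\approx0.549.
\]
Its worst-case bias does not vanish with the budget, even for hold times between $1$ and $3$. The mean of $\hat\mu_P$ is $1/2$ for all $k$ and $t$.

\section{Discussion\label{sec:discussion}}

The timing guarantee holds on every run. If it is enough to meet the deadline with high probability, one can choose a conservative number of steps from a pilot run and always complete them. Such a run has no control over its overrun when it stays in a slow region. Algorithm~\ref{alg:main} overruns by $H_0$, which is an ordinary hold time rather than a length-biased one.

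Proposition~\ref{prop:lower} is a minimax statement about estimators that see one trajectory through its record. It does not cover procedures that restart from stored states, or that exploit a known relationship between states and hold times. Its proof uses hold times longer than the budget, but only to keep the test chains reversible. As noted in the proof, the same bound holds for estimators that are unbiased for all chains with hold times in $\{1,R\}$.

Exactness relies on the homogeneity of $\kappa$ in time, which competing jobs may violate. Hold times can then be measured in operations rather than seconds, in which case the budget is in operations too. Finally, the variance results are of first order. We have not optimised $b$ or studied performance at small budgets numerically.

\section{Conclusion\label{sec:conclusion}}

The bias that a real-time budget introduces into the average of a stationary Markov chain can be removed exactly, by reweighting the output and allowing one additional transition. For a single chain, the optimal cost is a factor of four in asymptotic variance. With a second independent chain there is no asymptotic cost.

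\appendix

\section{Proofs\label{sec:proofs}}

Constants $C$ may depend on the model, but not on $t$, $n$ or $P$.

\begin{proof}[Proof of Proposition~\ref{prop:unbiased}]
As $0\le\varphi\le1$ and $\varphi$ vanishes beyond $t$, we have $\lceil M\rceil\le N(t)\le t/\epsilon$. Hence $G_M$ is determined by the output up to time $t$. It is integrable, being bounded by a multiple of $\sum_{j\le t/\epsilon}|Y_j|$. The pair $(\tilde M,\tilde G_{\tilde M})$ is the same function of the shifted path as $(M,G_M)$ is of the original. It is therefore determined by the output up to time $t+H_0$ and, by stationarity, has the same distribution. Thus $\E[\Phi]=\mu$ and $\E[\tilde M-M]=0$. For $P\ge2$, $c^{p+1}$ is integrable and independent of chain $p$, so the corrections in (\ref{eq:many}) have mean zero.

Linearity is clear. To sum the coefficients, put $Y_n\equiv1$, so that $S_i=i$. For tilted weights $G_n\equiv0$ and $\Phi=1$. For flat weights $G_n=n/2$ and $\Phi=1+(\tilde M-M)/2$, so that (\ref{eq:many}) equals one.
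\end{proof}

The next lemma shows that the two tapered counts nearly agree. For $u\in\mathbb R$, put $M(u)=\sum_{n\ge1}\varphi(A_n-u)$, so that $M=M(0)$ and $\tilde M=M(H_0)$.

\begin{lem}\label{lem:count}
We have $|M(u)-M|\le|u|(1/\epsilon+1/b)$. If the chain is stationary and ergodic with $m<\infty$, then as $t\to\infty$, $M/t\to1/m$ almost surely, and
\[
\E\sup_{|u|\le r}|M(u)-M|\to0\qquad\text{for every }r>0.
\]
\end{lem}

\begin{proof}
Put $N(s)=0$ for $s<0$, and $D(s)=(N(s+b)-N(s))/b$. Then $0\le D\le1/\epsilon+1/b$, and differentiating $\varphi$ gives
\begin{equation}
M(u)-M=\int_0^u\bigl(D(t-b+v)-D(v)\bigr)\,\dd v.\label{eq:derivative}
\end{equation}
This proves the first claim. The ergodic theorem gives $N(t)/t\to1/m$, and the second claim follows from
\begin{equation}
0\le N(t)-M\le2(b/\epsilon+1).\label{eq:deficit}
\end{equation}
It also gives $D(v)\to1/m$ almost surely for each fixed $v$.

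For the other term in (\ref{eq:derivative}), extend the path to a two-sided stationary sequence, and let $\mathcal B$ be an event depending on $(H_n)_{n\ge0}$. Let $s\ge0$. Summing over the value $n$ of $N(s)$, and shifting the $n$th term back by $n$ steps,
\begin{align}
\Prob\bigl((H_{N(s)+j})_{j\ge0}\in\mathcal B\bigr)
&=\E\bigl[\mathbb I_{\mathcal B}\,\#\{n\ge0:s-H_0<H_{-1}+\cdots+H_{-n}\le s\}\bigr]\nonumber\\
&\le\E[\mathbb I_{\mathcal B}(1+H_0/\epsilon)].\label{eq:shift}
\end{align}
Take $\mathcal B=\{\sup_{0\le l\le H_0}|N(b+l)/b-1/m|>\delta\}$. The right side tends to zero by dominated convergence, and does not involve $s$. The left side is at least $\Prob(|D(s)-1/m|>\delta)$, since $bD(s)$ is the number of arrivals of the path started at index $N(s)$ by its time $b+l$, where $l=s-A_{N(s)}<H_{N(s)}$. Hence $D(t-b+v)\to1/m$ in probability for each $v$. Bounded convergence in (\ref{eq:derivative}) completes the proof.
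\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:variance}]
The coefficients of $\hat\mu_P$ sum to one, so we may take $\mu=0$. By (\ref{eq:identity}),
\begin{equation}
\Phi=\Lambda_M+(\tilde G_{\tilde M}-\tilde G_M).\label{eq:split}
\end{equation}
For flat weights $\Lambda_n=S_{n+1}/(n+1)$. For tilted weights, summation by parts gives
\begin{equation}
\Lambda_n=\frac{(2-2n)S_{n+1}+6\sum_{i=1}^nS_i}{(n+1)(n+2)}.\label{eq:parts}
\end{equation}
For both families, (\ref{eq:weights}) gives $|w_{n,i}|\le4/(n+1)$ and $|w_{n+1,i}-w_{n,i}|\le C/(n+1)^2$ for $i\le n$. With $S_n^*=\max_{i\le n}|S_i|$, it follows that
\[
|\Lambda_n|+|G_{n+1}-G_n|\le\frac{CS_{n+1}^*}{n+1}.
\]
Also $\tilde S_n^*\le2S_{n+1}^*$. Put $n_t=\lceil t/\epsilon\rceil+1$ and $Y^*=\sup_{n\ge1}|S_n|/n$. Then
\begin{equation}
|\Lambda_M|\le C\Gamma,\qquad
|\tilde G_{\tilde M}-\tilde G_M|\le C|\tilde M-M|\,\Gamma,\qquad
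\text{where }\Gamma=\min\left\{\frac{S_{n_t}^*}{\min\{M,\tilde M\}},\,Y^*\right\}.\label{eq:bounds}
\end{equation}
The ordinary average $c$ likewise satisfies $|c|\le\Gamma$.

\emph{Convergence in distribution.} By Lemma~\ref{lem:count}, $M/t\to1/m$ and $\tilde M-M\to0$ in probability. By (\ref{eq:fclt}), $\sqrt t\,\Gamma$ is bounded in probability. So the second term of (\ref{eq:split}), and the corrections in (\ref{eq:many}), are $o(t^{-1/2})$ in probability. By (\ref{eq:fclt}) and the continuous mapping theorem, $\sqrt t\,\Lambda_M$ converges in distribution to $\sigma mW(1/m)$ for flat weights and, using (\ref{eq:parts}), to
\[
\sigma\left(-2mW(1/m)+6m^2\int_0^{1/m}W(u)\,\dd u\right)=\sigma m\int_0^{1/m}(4-6mu)\,\dd W(u)
\]
for tilted weights. These limits have variances $\sigma^2m$ and $4\sigma^2m$. Independence of the chains gives (\ref{eq:clt}).

\emph{Convergence of variances.} Let $\bar h=\sup_x\E[H_0\mid X_0=x]$ and $k=\lfloor t/(2\bar h)\rfloor$. For large $t$, (\ref{eq:deficit}) shows that $M<t/(4\bar h)$ implies $A_k>t$, and hence $\sum_{i<k}(H_i-\E[H_i\mid X_i])>t/2$. This sum is a martingale whose increments have bounded eighth moments, so by Burkholder's inequality its eighth moment is $O(t^4)$. As $\tilde M$ is distributed as $M$, the event $\mathcal A=\{\min\{M,\tilde M\}<t/(4\bar h)\}$ has probability $O(t^{-4})$.

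By (\ref{eq:bounds}) and Lemma~\ref{lem:count}, $|\Phi|+|c|\le C(1+H_0)\Gamma$. Off $\mathcal A$, this gives
\[
\sqrt t\,(|\Phi|+|c|)\le C(1+H_0)S_{n_t}^*/\sqrt t,
\]
which is bounded in $L^4$ by the Cauchy--Schwarz inequality. On $\mathcal A$ we use $\Gamma\le Y^*$. Since $Y_0\in L^8$, the dominated ergodic theorem gives $Y^*\in L^8$, and so
\[
t\,\E[(|\Phi|+|c|)^2\mathbb I_{\mathcal A}]\le Ct\,\Prob(\mathcal A)^{1/2}\to0.
\]
Thus $t\Phi^2$ is uniformly integrable as $t\to\infty$, so that $t\Var(\Phi)$ converges to the variance of the limit. Also $\E[c^2]=O(1/t)$. This settles $P=1$.

For $P\ge2$, let $e_p=c^{p+1}(\tilde M^p-M^p)/2$. As $|\tilde M-M|\le CH_0$, dominated convergence gives $\E[(\tilde M-M)^2]\to0$, so by independence $\E[e_p^2]=o(1/t)$. Each $e_p$ has mean zero and is independent of all but at most two of the others. Hence $\Var(P^{-1/2}\sum_pe_p)\le3\E[e_1^2]=o(1/t)$, uniformly in $P$. The remaining part of $\sqrt P\,\hat\mu_P$ has variance $\Var(\Phi)$, and the result follows from the triangle inequality in $L^2$.
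\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix $t$, write $\Psi=\Psi_t$, and put $n=\lfloor t\rfloor+1$. All hold times below are at least one, so $\nu\le n$. Let
\[
F(\mu_0,\ldots,\mu_n;q_0,\ldots,q_n)
\]
be the mean of $\Psi$ when all the $Y_j$ and $H_j$ are independent, $Y_j\sim\mathcal N(\mu_j,1)$, and $H_j$ is $R$ with probability $q_j$ and $1$ otherwise. We first derive a constraint on $F$ from unbiasedness, and then convert it into a bound on the variance.

\emph{Step 1: a family of reversible chains.} Let $L=2n+2$. Attach parameters $\mu_k\in\mathbb R$ and $q_k\in(0,1)$ to the sites $k\in\mathbb Z_L$. Fix $h^*>\max\{t,R\}$, $s\in(0,1/2)$, and a symmetric stochastic matrix $V$ on $\mathbb Z_L$ with positive entries. The state is $(k,y)$, with $f(k,y)=y$. From site $k$ the chain moves
\begin{itemize}
\item with probability $s$, forward to $k+1$, with hold time $R$ with probability $q_k$ and $1$ otherwise;
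\item with probability $s$, back to $k-1$, with hold time $h^*$;
\item with probability $(1-2s)V_{kl}$, to site $l$, with hold time $h^*$.
\end{itemize}
On arrival at site $l$, a fresh $y\sim\mathcal N(\mu_l,1)$ is drawn. The transition matrix of the sites is symmetric and positive. The chain is therefore reversible and uniformly ergodic, with $\pi(f)=L^{-1}\sum_k\mu_k$.

Let $F_k^s$ be the mean of $\Psi$ given that the chain starts at $k$ and that its first move is of the forward type. Let $J^s(u,k)$ be the mean when $Y_0\sim\mathcal N(u,1)$, $H_0=h^*$, and the chain continues from site $k$ at index $1$. After the first move, a move of duration $h^*$ is never completed within the budget, so its type and destination do not affect the record. Hence $F_k^s$ and $J^s(u,k)$ do not depend on $V$, and involve only the parameters at the sites $I_k=\{k,\ldots,k+n\}$.

Each is a finite sum, over sequences of recorded hold times, of a polynomial in $s$ and the $q_l$, multiplied by a Gaussian integral of $\Psi$. These integrals converge absolutely, since $\Psi$ is integrable and every such sequence has positive probability. (For $J^s(u,k)$, take $\mu_l=u$ at some $l\notin I_k$.) As the means are arbitrary, the integrals are smooth in the means and may be differentiated under the integral sign. In particular, $F$ is finite, smooth in the $\mu_j$ and polynomial in the $q_j$.

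Unbiasedness states that
\[
\sum_k\left(sF_k^s+sJ^s(\mu_{k+1},k)+(1-2s)\sum_lV_{lk}J^s(\mu_l,k)\right)=\sum_k\mu_k.
\]
This polynomial identity holds for $s\in(0,1/2)$, so it also holds at $s=1$. There, $F_k^s$ becomes
\[
F_k=F(\mu_k,\ldots,\mu_{k+n};q_k,\ldots,q_{k+n}).
\]
Writing $J=J^1$, we obtain
\begin{equation}
\sum_kF_k=\sum_k\mu_k+\sum_{k,l}V_{lk}\bigl(J(\mu_l,k)-J(\mu_{k+1},k)\bigr).\label{eq:continued}
\end{equation}
Fix $k$ and let $l=k+n+1$, so that $I_k$ and $I_l$ are disjoint. Add a small $\delta$ to $V_{kl}$ and $V_{lk}$, and subtract it from $V_{kk}$ and $V_{ll}$. As (\ref{eq:continued}) continues to hold,
\[
J(\mu_l,k)-J(\mu_k,k)=J(\mu_l,l)-J(\mu_k,l).
\]
The left side involves $q_j$ only for $j\in I_k$, and the right side only for $j\in I_l$. Neither, then, depends on any $q_j$. Since $l\notin I_k$, the value $\mu_l$ is a free variable on the left. Thus $J(u,k)-J(\mu_k,k)$ is free of the $q_j$ for every $u\in\mathbb R$. By (\ref{eq:continued}),
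\begin{equation}
\sum_kF_k\quad\text{does not depend on }(q_j)_{j\in\mathbb Z_L}.\label{eq:free}
\end{equation}
(If $\Psi$ is instead unbiased for all chains with hold times in $\{1,R\}$, the chain that always moves forward gives the regularity of $F$ and (\ref{eq:free}) directly.)

\emph{Step 2: conservation of the mean index.} For $|d|\le n$, differentiate (\ref{eq:free}) with respect to $\mu_0$ and $q_d$, at the point where all $\mu_k=\mu$ and all $q_k=q$. Since $L>2n$, this gives
\[
\sum_{0\le i,j\le n:\ j-i=d}\frac{\partial^2F}{\partial\mu_i\partial q_j}=0.
\]
With derivatives evaluated at the same point, define
\[
a(\mu,q)=\sum_{i=0}^ni\,\frac{\partial F}{\partial\mu_i},\qquad
\beta(\mu,q)=\sum_{j=0}^nj\,\frac{\partial F}{\partial q_j}.
\]
Multiplying the previous identity by $d$ and summing over $d$ yields
\begin{equation}
\frac{\partial a}{\partial q}=\frac{\partial\beta}{\partial\mu}.\label{eq:curl}
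\end{equation}

\emph{Step 3: the mean index barely depends on the speed.} We may suppose that $\rho_R(\Psi_t)\to\rho<4$ along a sequence $t\to\infty$ attaining the limit inferior, or there is nothing to prove. For large $t$ in this sequence, $\Var_{\mu,q}(\Psi)\le4R/t$ for all $|\mu|\le R^2$ and all $q$. For $0<q<1$,
\[
\beta(\mu,q)=\Cov_{\mu,q}\left(\Psi,\ \sum_{j=0}^nj\,\frac{\mathbb I\{H_j=R\}-q}{q(1-q)}\right),
\qquad\text{so}\qquad
|\beta(\mu,q)|\le\sqrt{\frac{4R}t\cdot\frac{(n+1)^3}{3q(1-q)}}.
\]
Put $x_q=(2R^2t)^{-1}\int_{-R^2}^{R^2}a(\mu,q)\,\dd\mu$. Integrate (\ref{eq:curl}) over $[-R^2,R^2]\times[0,1]$, and use $\int_0^1(q(1-q))^{-1/2}\dd q<3.2$. For large $t$,
\begin{equation}
|x_1-x_0|=\frac1{2R^2t}\left|\int_0^1\bigl(\beta(R^2,q)-\beta(-R^2,q)\bigr)\,\dd q\right|
\le\frac{6.4}{\sqrt3\,R^{3/2}}\left(\frac{n+1}t\right)^{3/2}\le\frac4R.\label{eq:close}
\end{equation}

\emph{Step 4: the cost of the wrong mean index.} For $q\in\{0,1\}$ the hold times are deterministic, and $\nu=\lfloor t/m_q\rfloor+1$. Let $z_i=\partial F/\partial\mu_i=\Cov_{\mu,q}(\Psi,Y_i)$, which vanishes for $i>\nu$. Unbiasedness under $Q_{\mu,q}$, which is reversible and uniformly ergodic, gives $\sum_iz_i=1$. By definition, $\sum_iiz_i=a(\mu,q)$. Apply Bessel's inequality to the two uncorrelated variables $\sum_{i\le\nu}Y_i$ and $\sum_{i\le\nu}(i-\nu/2)Y_i$:
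\[
\Var_{\mu,q}(\Psi)\ge\frac1{\nu+1}+\frac{12\,(a(\mu,q)-\nu/2)^2}{\nu(\nu+1)(\nu+2)}.
\]
Multiply by $t/m_q$, average over $|\mu|\le R^2$, and apply Jensen's inequality. This shows that $x_0$ and $x_1$ stay bounded, and that their limits along a subsequence, denoted by the same letters, satisfy
\[
\rho\ge1+3(2x_0-1)^2,\qquad\rho\ge1+3(2Rx_1-1)^2.
\]
As $\rho<4$, the second inequality gives $x_1\le1/R$, and then $x_0\le5/R$ by (\ref{eq:close}). The first now gives $\rho\ge1+3(1-10/R)^2\ge4-60/R$.

\emph{Step 5: the upper bound.} The variance of $\hat\mu_1$ under $Q_{\mu,q}$ does not depend on $\mu$, so take $\mu=0$ and condition on the hold times. The tilted weights are affine in $i$ with mean index zero, so $\sum_iw_{n,i}^2=w_{n,0}\le4/(n+1)$ for every integer $n\ge0$. The conditional $L^2$ norm of $\Lambda_M$ is thus at most $2/\sqrt M$. By (\ref{eq:deficit}), $\min\{M,\tilde M\}\ge t/(2R)$ surely for large $t$. Then (\ref{eq:split}), (\ref{eq:bounds}) and Doob's inequality give
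\[
\sqrt{t\Var_{\mu,q}(\hat\mu_1)}\le2\sqrt{\E[t/M]}+C\sqrt{\E[(\tilde M-M)^2]},
\]
with $C$ depending only on $R$. The hold times are iid in $[1,R]$, so by Chebyshev's inequality $N(t)/t\to1/m_q$ in probability, uniformly in $q$. Hence $\E[t/M]\to m_q$ uniformly in $q$. For the same reason, the right side of (\ref{eq:shift}) tends to zero uniformly in $q$, and so, by (\ref{eq:derivative}) with $u=H_0\le R$, does $\E[(\tilde M-M)^2]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
Let $n=\lfloor t\rfloor+1$. Consider a site that moves deterministically from $k$ to $k+1$ on $\mathbb Z_L$, started uniformly. The move from $-1$ to $0$ takes a fixed time $h^*>\max\{t,1\}$, and every other move takes time $1$. We let $L\to\infty$ with $t$ and $P$ fixed. Call a record \emph{regular} if it has $n$ unit hold times, as it does under $Q_{\mu,0}$. Under either stopping rule, the record is regular unless the chain starts in $\{-n,\ldots,-1\}$.

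(a) Draw $Y\sim\mathcal N(\mu_k,1)$ at site $k$. A chain stops no later than the end of the long move. Site $1$ is therefore recorded only by chains that start at $1$, as $Y_0$, or at $0$, as $Y_1$. Differentiate $\E[\Psi]=L^{-1}\sum_k\mu_k$ with respect to $\mu_1$, at the point where all $\mu_k=\mu$, and multiply by $L$:
\[
\sum_{p=1}^P\Bigl(\E[\Psi(Y_0^p-\mu)\mid\text{chain $p$ starts at }1]+\E[\Psi(Y_1^p-\mu)\mid\text{chain $p$ starts at }0]\Bigr)=1.
\]
The differentiation is justified, and each term is finite, because $\Psi$ is also integrable when the noise variance is doubled. Given all the starting sites, these expectations depend only on the recorded hold times. Those range over a finite set that does not depend on $L$ for large $L$, and all records are regular with probability $1-O(1/L)$. In the limit,
\[
\Cov_{\mu,0}\left(\Psi,\ \sum_p(Y_0^p+Y_1^p)\right)=1,
\]
and the Cauchy--Schwarz inequality gives the claim.

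(b) Let $z_i^p$ be the coefficient of $Y_i^p$ when all records are regular, and let $f$ be the indicator of the sites $\{0,\ldots,n\}$. The long move is completed only if it is the first, so only chains started in $\{-1,\ldots,n\}$ record a nonzero value. With probability $1-O(L^{-2})$, at most one chain starts in $\{-n,\ldots,n\}$. If that is chain $p$, and it starts at $k\in\{0,\ldots,n\}$, then $\Psi=\sum_{i\le n-k}z_i^p$. In all cases $0\le\Psi\le1$. Unbiasedness therefore gives
\[
\frac{n+1}L\le\frac1L\left(P+\sum_{p,i}(n+1-i)z_i^p\right)+O(L^{-2}),
\]
so that $\sum_{p,i}iz_i^p\le P$. The coefficients with $i<2P$, of which there are at most $2P^2$, must then sum to at least $1/2$. Hence $\Var_{\mu,0}(\Psi)=\sum_{p,i}(z_i^p)^2\ge1/(8P^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coupled}]
Since $\E[\tilde Y_n]=\E[Y_n]$, (\ref{eq:coupling}) and Fubini's theorem give $\E[U]=\lim_n\E[Y_n]=\mu$. The two paths have the same distribution, so the proof of Proposition~\ref{prop:unbiased} shows that $\E[\hat\mu_P]=\mu$ and that the coefficients sum to one. Running for time $t$ after the meeting reveals the first path up to its own time $A_{T+1}+t$, and the second up to $\tilde A_T+t$. This determines every term.

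For the limit, take $\mu=0$. We use the following theorem \citep{Goldstein1979,Thorisson2000}: if the distributions of two random sequences in a Polish space, from index $n$ onward, are at total variation distance tending to zero, then the sequences can be coupled to agree eventually, almost surely. On an extended probability space there is thus a stationary path $(Y_n^\circ,H_n^\circ)$ that eventually equals $(Y_n,H_n)$.

For some finite random $\Delta$ and $\tilde\Delta$, we then have $A_n=A_n^\circ-\Delta$ and $\tilde A_n=A_{n+1}^\circ-\tilde\Delta$ for all large $n$. As $\varphi(s)\le|s|/b$, the finitely many earlier terms of each tapered count tend to zero. Hence $M-M^\circ(\Delta)\to0$ and $\tilde M-M^\circ(\tilde\Delta)\to0$ almost surely. Lemma~\ref{lem:count} gives $M/t\to1/m$ and $\tilde M-M\to0$ in probability. Similarly, $S_n-S_n^\circ$ and $\tilde S_n-S_{n+1}^\circ$ are almost surely bounded in $n$, so (\ref{eq:fclt}) holds for both paths.

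Finally, $U+\tilde S_i-S_i=Y_i+r_i$, where $r_i=\sum_{j\ge i}(Y_{j+1}-\tilde Y_j)$ vanishes for $i\ge T$. So (\ref{eq:split}) holds with an additional term of absolute value at most $(4/M)\sum_i|r_i|$, which is $O(1/t)$ in probability. The proof of (\ref{eq:clt}) now applies, with $S_{n_t}^*+\tilde S_{n_t}^*$ in place of $S_{n_t}^*$ and without the bound by $Y^*$, which that part does not use.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weighted}]
Let $g(x)=\E[\hat\mu_1\mid X_0=x]$. By Proposition~\ref{prop:unbiased}, $\E[|\hat\mu_1|\mid X_0=x]$ is $\pi$-integrable and $\pi(g)=\mu$. Conditioning on the weighted particles,
\[
\E\sum_kv^k\hat\mu_1^k=\E\sum_kv^kg(x^k)=Z\pi(g)=Z\mu.\qedhere
\]
\end{proof}

\end{document}
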